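\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{Ass}{Assumption}

\def\bA{{\mathbf A}}
\def\bB{{\mathbf B}}
\def\bE{{\mathbf E}}
\def\bU{{\mathbf U}}
\def\bV{{\mathbf V}}
\def\bW{{\mathbf W}}
\def\bX{{\mathbf X}}
\def\bx{{\mathbf x}}
\def\by{{\mathbf y}}
\def\bz{{\mathbf z}}
\def\bDelta{{\boldsymbol\Delta}}
\def\bTheta{{\boldsymbol\Theta}}
\def\bSigma{{\boldsymbol\Sigma}}
\def\E{{\mathbb E}}
\def\Prob{{\mathbb P}}
\def\cP{{\mathcal P}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\eop{\hfill$\square$}

\begin{document}

\title{\bf A short proof of the convergence rate in high-dimensional covariance regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

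\begin{abstract}
Sparse covariance regression lets a large covariance matrix depend on many subject-level covariates. Its main guarantee, due to Kim and Zhang, bounds the $\ell_1$ and $\ell_2$ errors of a sparse group lasso estimator under a random, centered design. In this paper, we give a short proof of that theorem, with the same sparsity condition, tuning parameters and probability, and with smaller constants. Since all covariance entries are regressed on the same covariates, the sampling error of the Gram matrix is controlled by the group norm of the estimation error, and the tuning parameters cancel from the bound on this norm. Both error bounds then follow from one quadratic inequality, with no restricted eigenvalue lemma and no intermediate prediction bound. The only results quoted are the inequalities of Hoeffding and Bernstein. In addition, changing one line of the proof shows that it is enough to impose a sparsity condition on the number of effective covariates.
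\end{abstract}

\section{Introduction}
\label{sec:intro}

The dependence among a set of variables often differs from one subject to another. In genetics, for example, a variant may change the co-expression of two genes, and finding such variants calls for a regression model whose outcome is a covariance matrix. \citet{chiu1996} took the matrix logarithm of the covariance to be linear in the covariates, and \citet{hoff2012} took the covariance to be quadratic in them. For $p$ responses and $q$ covariates, both numerous, \citet{kim2025} proposed a linear model fitted with a sparse group lasso penalty \citep{simon2013}. Their Theorem~1 states that, with $n$ subjects and $s$ non-zero penalized coefficients, the $\ell_2$ and $\ell_1$ errors are of order $\sqrt{s\log(pq)/n}$ and $s\sqrt{\log(pq)/n}$. Three features complicate the analysis. The ratio of the two tuning parameters is arbitrary, $p$ intercepts are neither sparse nor penalized, and centering makes the covariates of different subjects dependent.

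Bounds of this type are usually obtained by the restricted eigenvalue method of \citet{bickel2009}. For example, \citet{lounici2009} adapted it to the multi-task group lasso, and \citet{li2015} to the multivariate sparse group lasso. The first version of the work of Kim and Zhang \citep{kim2024} also takes this route. It assumes a restricted eigenvalue condition on a cone defined by both penalties, bounds the prediction error, and converts the result into an estimation bound. In the theorem of \citet{kim2025}, however, only the population covariance of the covariates is assumed to be well conditioned. The standard elementary passage from population to sample is that of \citet[Section~10]{vdg2009}, who bound the difference of the two quadratic forms through the $\ell_1$ norm. In the present problem that bound deteriorates as the group penalty grows, and it covers only part of the range of tuning parameters; see Section~\ref{sec:compare}. Random designs for the sparse group lasso were also studied by \citet{babii2022}, who deduce $\ell_1$ bounds for groups of fixed size, and by \citet{cai2022}, who obtain optimal rates for a single response by a finer analysis.

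We prove the whole theorem by a direct argument. All $p(p+1)/2$ regressions share one design, so replacing the sample Gram matrix by its population version costs only a multiple of the squared \textit{group} norm of the error. Each of the two penalty norms dominates the group norm. Hence the tuning parameters cancel when this norm is bounded, and a single quadratic inequality remains, from which both rates can be read off. The unpenalized intercepts drop out by orthogonality, and centering is handled by an algebraic identity.

The individual tools are known. Starting from the first-order optimality condition follows \citet{koltchinskii2011}. Keeping the $\ell_1$ error on the left of the basic inequality follows \citet{bickel2009} and \citet[Chapter~6]{buhlmann2011}. The entry-wise comparison of Gram matrices is that of \citet{vdg2009}, and the Cauchy--Schwarz step across tasks appears, for nearly orthogonal fixed designs, in the proof of Lemma~4.1 of \citet{lounici2009}. Our contribution is the cancellation just described, and the short proof that it permits.

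Section~\ref{sec:meth} recalls the model and Section~\ref{sec:est} the estimator. Section~\ref{sec:theory} states the results and compares the argument with the usual one, and Section~\ref{sec:conc} comments on its scope. Complete proofs are in the Supplementary Materials, which follow the references.

\section{Covariance Regression Models}
\label{sec:meth}

Throughout, $[d]=\{1,\ldots,d\}$. For a matrix $\bA$, the symbols $\|\bA\|_1$, $\|\bA\|_F$ and $\|\bA\|_\infty$ stand for the $\ell_1$, $\ell_2$ and maximum norms of its entries, and $\langle\cdot,\cdot\rangle$ is the entry-wise inner product. Row $l$ of $\bA$ is $\bA_{l\cdot}$, and $\lambda_{\min}(\cdot)$ is the smallest eigenvalue. The sub-exponential norm of a random variable is $\|\xi\|_{\psi_1}=\sup_{d\ge1}d^{-1}(\E|\xi|^d)^{1/d}$.

Subject $i\in[n]$ has responses $\by_i\in\mathbb R^p$ and covariates $\bx_i\in\mathbb R^q$. The model of \citet{kim2025} is
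\begin{equation}\label{eq:model}
\text{Cov}(\by\mid\bx)=\bSigma^\ast(\bx)=\bB_0^\ast+\sum_{l=1}^q x_l\bB_l^\ast,
\end{equation}
where $\bB_0^\ast,\ldots,\bB_q^\ast$ are symmetric $p\times p$ matrices. As in that paper, the conditional mean of $\by_i$ is known, and $\bz_i$ is the residual after subtracting it. With $x_{i0}=1$, model \eqref{eq:model} says that
\begin{equation}\label{eq:reg}
z_{ij}z_{ik}=\sum_{l=0}^q x_{il}B^\ast_{l,jk}+\epsilon_{ijk},\qquad j\le k,
\end{equation}
where the errors have mean zero given the covariates.

We write \eqref{eq:reg} as $\bV=\bX\bB^\ast+\bE$. Here $\bX=(x_{il})$ is the $n\times(q+1)$ design matrix, and $\bV=(z_{ij}z_{ik})$, $\bE=(\epsilon_{ijk})$ and $\bB^\ast=(B^\ast_{l,jk})$ have one column for each pair $j\le k$. Thus row $l\in\{0,\ldots,q\}$ of $\bB^\ast$ lists the upper triangle of $\bB_l^\ast$.

\section{Estimation}
\label{sec:est}

Call every position $(l,jk)$ \textit{penalized} except the $p$ positions $(0,jj)$, which hold the diagonal of the intercept matrix. The estimator $\wh\bB$ is any minimizer of
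\begin{equation}\label{eq:obj}
J(\bB)=\frac1{2n}\|\bV-\bX\bB\|_F^2+\cP(\bB),\qquad
\cP(\bB)=\lambda\sum_{\text{penalized}}|B_{l,jk}|+\lambda_g\sum_{l=1}^q\|\bB_{l\cdot}\|_2 .
\end{equation}
This is the unconstrained estimator to which the theorem of \citet{kim2025} refers. That theorem measures the error at the penalized positions. We therefore let $\bDelta$ be the matrix $\wh\bB-\bB^\ast$ with its $(0,jj)$ entries replaced by zero, so that
\[
\|\bDelta\|_1=\sum_{j=k}\sum_{l=1}^q|\wh B_{l,jk}-B^\ast_{l,jk}|+\sum_{j<k}\sum_{l=0}^q|\wh B_{l,jk}-B^\ast_{l,jk}|,
\]
and $\|\bDelta\|_F^2$ is the corresponding sum of squares. The group norm of the error is
\[
G=\sum_{l=1}^q\|\bDelta_{l\cdot}\|_2,\qquad\text{which satisfies}\quad G\le\|\bDelta\|_1 .
\]

\section{Theoretical Properties}
\label{sec:theory}

This section gives the convergence rate and two consequences, and then explains which steps of the usual analysis are avoided.

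\subsection{Convergence rate}

Let $s$ be the number of non-zero penalized entries of $\bB^\ast$, and let $r$ be the number of non-zero matrices among $\bB_1^\ast,\ldots,\bB_q^\ast$. Clearly $r\le s$. Two conditions are needed.

\begin{Ass}\label{ass:x}
The raw covariates $\wt\bx_1,\ldots,\wt\bx_n$ are i.i.d., bounded and of mean zero, and $\lambda_{\min}\{\E(\wt\bx_1\wt\bx_1^\top)\}\ge1/\phi_0$ for some $\phi_0>0$. The centered covariates $\bx_i=\wt\bx_i-n^{-1}\sum_h\wt\bx_h$ satisfy $|x_{il}|\le1$ almost surely.
\end{Ass}

\begin{Ass}\label{ass:e}
The errors in \eqref{eq:reg} are independent across subjects and sub-exponential, with $K=\max_{ijk}\|\epsilon_{ijk}\|_{\psi_1}$.
\end{Ass}

These are Assumptions 1 and 3 of \citet{kim2025}. The positive definiteness condition in their Assumption~2 is not used. Errors of the same subject may be arbitrarily dependent, and their distribution may vary with the covariates. Assumption~\ref{ass:e} can be read conditionally on $\wt\bx_1,\ldots,\wt\bx_n$, or marginally, with the pairs $(\wt\bx_i,\bE_{i\cdot})$ independent across $i$. The proof covers both readings. As the choice of tuning parameters below presupposes, we take $r\ge1$ and $K>0$.

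The probability in the theorem involves a constant $c>0$, which the statement in \citet{kim2025} leaves unspecified. We take it to be the absolute constant in Bernstein's inequality \citep[Proposition~5.16]{vershynin2012}: if $\xi_1,\ldots,\xi_n$ are independent with $\E\xi_i=0$ and $\|\xi_i\|_{\psi_1}\le K$, then
\begin{equation}\label{eq:bern}
\Prob\bigg(\Big|\frac1n\sum_{i=1}^n\xi_i\Big|>Kt\bigg)\le2e^{-cnt^2},\qquad 0<t\le1 .
\end{equation}
Any $c$ for which \eqref{eq:bern} is valid may be used.

\begin{Th}\label{thm}
Let Assumptions \ref{ass:x} and \ref{ass:e} hold. Put $N=p(p+1)(q+1)$ and $\kappa=2^{-1}\min\{(1-n^{-1})\phi_0^{-1},1\}$. Fix any $C>0$ and $\eta>\max(c^{-1},4)$, and set
\[
\lambda=2K\sqrt{\frac{\eta\log N}{n}},\qquad \lambda_g=C\lambda\sqrt{\frac sr}.
\]
Suppose that
\begin{equation}\label{eq:sparse}
s\le\frac{\kappa}{36\sqrt\eta}\sqrt{\frac{n}{\log N}} .
\end{equation}
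Then, with probability at least $1-3N^{\max(1-c\eta,\,2-\eta/2)}$, every minimizer of \eqref{eq:obj} satisfies
\begin{equation}\label{eq:rates}
\|\bDelta\|_F\le\frac{(2+2C)\sqrt s\,\lambda}{\kappa}
\qquad\text{and}\qquad
\|\bDelta\|_1\le\frac{5(1+C)^2\lambda s}{2\kappa}.
\end{equation}
\end{Th}

Theorem~1 of \citet{kim2025} is this statement with the larger constants $3+2C$ and $4(2+C)^2$ in place of $2+2C$ and $5(1+C)^2/2$. It therefore follows for every $C>0$. Their bound for subject-specific covariances improves in the same way.

\begin{Cor}\label{cor:cov}
Let $\wh\Sigma_{jk}(\bx)=\wh B_{0,jk}+\sum_{l=1}^qx_l\wh B_{l,jk}$. On the event \eqref{eq:rates}, for all $\bx\in[-1,1]^q$,
\[
\sum_{j<k}|\wh\Sigma_{jk}(\bx)-\Sigma^\ast_{jk}(\bx)|\le\frac{5(1+C)^2\lambda s}{2\kappa}.
\]
\end{Cor}

Because the design enters the proof only through the group norm, the condition on $s$ can be exchanged for one on $r$.

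\begin{Cor}\label{cor:r}
Theorem \ref{thm} remains true when \eqref{eq:sparse} is replaced by
\begin{equation}\label{eq:sparse_r}
r\le\frac{\kappa}{5(1+1/C)^2\sqrt\eta}\sqrt{\frac{n}{\log N}} .
\end{equation}
\end{Cor}

For fixed $C$, $\eta$ and $\phi_0$, Corollary~\ref{cor:r} requires $n$ to be of order $r^2\log N$, compared with $s^2\log N$ in \eqref{eq:sparse}. The difference matters when a few covariates act on many entries. In the simulation designs of \citet{kim2025}, for instance, $r=1$ while $s>p$.

\subsection{Comparison with the restricted eigenvalue argument}
\label{sec:compare}

Write $t=\sqrt{\eta\log N/n}$, so that $\lambda=2Kt$ and \eqref{eq:sparse} reads $st\le\kappa/36$. The population Gram matrix has eigenvalues at least $2\kappa$, and the sample Gram matrix is within about $t$ of it in each entry.

The usual argument places the error in a cone, proves a restricted eigenvalue bound on that cone, bounds the prediction error, and then returns to each of the two norms. In the present problem the cone gives $\|\bDelta\|_1\le(4+2C)\sqrt s\,\|\bDelta\|_F$. Passing from population to sample through the $\ell_1$ norm then costs
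\[
t\|\bDelta\|_1^2\le\frac{(4+2C)^2}{36}\,\kappa\|\bDelta\|_F^2 .
\]
Already at $C=3$ the right side exceeds the available $2\kappa\|\bDelta\|_F^2$. This route thus needs a further argument, or a sparsity condition that tightens with $C$.

In our proof the cost is a multiple of $tG^2$, and one line gives $G\le5\sqrt s\,\|\bDelta\|_F$ whatever the value of $\lambda_g$. That line is all that remains of the cone condition. No range of $C$ is treated separately, the diagonal and off-diagonal regressions are handled together, and the two bounds in \eqref{eq:rates} come from the same display. We have not seen the supplement of \citet{kim2025}, so this comparison is with the route set out in \citet{kim2024}, completed by the method of \citet{vdg2009}.

\section{Discussion}
\label{sec:conc}

The proof uses only the regression form \eqref{eq:reg}, and not the fact that the responses are products. It therefore applies to any multi-task regression with a common centered design that meets the two assumptions and has some unpenalized intercepts. The value of $\lambda_g$ is used only in the last sentence of the proof. For an arbitrary $\lambda_g\ge0$, the same argument gives $\|\bDelta\|_F\le2A/\kappa$ and $\|\bDelta\|_1\le5A^2/(2\kappa\lambda)$ with $A=\lambda\sqrt s+\lambda_g\sqrt r$.

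We have not tried to improve the order of the bounds. The smaller logarithmic factors that \citet{cai2022} obtain from simultaneous sparsity rely on finer control of the noise than the maximum norm used here. The spectral norm bound and the debiased inference of \citet{kim2025} are separate results, which we do not revisit.

\newpage
\renewcommand{\thesubsection}{S\arabic{subsection}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\section*{Supplementary Materials}

Recall that $t=\sqrt{\eta\log N/n}$ and $\lambda=2Kt$. Define
\[
\bW=\frac1n\bX^\top\bE,\qquad
\wh\bTheta=\frac1n\bX^\top\bX,\qquad
\bTheta=\begin{pmatrix}1&\mathbf 0^\top\\ \mathbf 0&\E(\wt\bx_1\wt\bx_1^\top)\end{pmatrix}.
\]
Then $\lambda_{\min}(\bTheta)\ge2\kappa$. Since the covariates are centered, $\wh\bTheta$ and $\bTheta$ agree in row $0$ and column $0$.

\subsection{A concentration lemma}

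Besides \eqref{eq:bern}, we use the inequality of \citet[Theorem~2]{hoeffding1963}: the average of $n$ independent variables with values in $[-1,1]$ differs from its mean by more than $t$ with probability at most $2e^{-nt^2/2}$.

\begin{Lem}\label{lem}
Let Assumptions \ref{ass:x} and \ref{ass:e} hold, and let $\eta>4$ and $t\le1/10$. With probability at least $1-3N^{\max(1-c\eta,\,2-\eta/2)}$,
\begin{equation}\label{eq:event}
\|\bW\|_\infty\le\tfrac35\lambda\qquad\text{and}\qquad\|\wh\bTheta-\bTheta\|_\infty\le\tfrac65t .
\end{equation}
\end{Lem}

\noindent\textit{Proof.}
Let $\gamma=n/(n-1)$. As $n=t^{-2}\eta\log N\ge100$, we have $\gamma^2(1+t)\le6/5$. Put $u_{i0}=1$ and $u_{il}=\E(x_{il}\mid\wt\bx_i)=\wt x_{il}/\gamma$ for $l\in[q]$, so that $|u_{il}|\le1$. With a bar denoting the average over $i$, consider the inequalities
\[
|\overline{u_l\epsilon_{jk}}|\le Kt,\qquad
|\overline{u_lu_m}-\E(u_{1l}u_{1m})|\le t\qquad(0\le l,m\le q,\ j\le k).
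\]
There are $N/2$ of the first kind. Their summands are independent and centered, with $\psi_1$ norm at most $K$, so each fails with probability at most $2N^{-c\eta}$ by \eqref{eq:bern}. (Under the conditional reading of Assumption~\ref{ass:e}, apply \eqref{eq:bern} given the covariates and take expectations.) There are at most $N^2$ of the second kind, and each fails with probability at most $2N^{-\eta/2}$ by Hoeffding's inequality. Hence all of them hold outside an event of probability at most $N^{1-c\eta}+2N^{2-\eta/2}$.

When they hold, the cases with an index $0$ give $|W_{0,jk}|=|\overline{\epsilon_{jk}}|\le Kt$ and $|\overline{u_l}|\le t$ for $l\in[q]$. For $l,m\in[q]$ we have $x_{il}=\gamma(u_{il}-\overline{u_l})$, and therefore
\begin{align*}
|W_{l,jk}|&=\gamma\,|\overline{u_l\epsilon_{jk}}-\overline{u_l}\;\overline{\epsilon_{jk}}|\le\gamma(1+t)Kt\le\tfrac35\lambda,\\
|\wh\Theta_{lm}-\Theta_{lm}|&=\gamma^2\,|\overline{u_lu_m}-\E(u_{1l}u_{1m})-\overline{u_l}\;\overline{u_m}|\le\gamma^2(1+t)t\le\tfrac65t .
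\end{align*}
This proves \eqref{eq:event}. \eop

\subsection{Proof of Theorem \ref{thm}}

Condition \eqref{eq:sparse} is $st\le\kappa/36$. In particular $t\le1/72$, so Lemma~\ref{lem} applies, and we argue on the event \eqref{eq:event}. Put
\[
Q=\langle\wh\bTheta\bDelta,\bDelta\rangle=n^{-1}\|\bX\bDelta\|_F^2,\qquad A=\lambda\sqrt s+\lambda_g\sqrt r .
\]

\noindent\textbf{Step 1: Optimality.}
The penalty ignores the positions $(0,jj)$, so $\cP(\wh\bB-\bDelta)=\cP(\bB^\ast)$. By convexity, $\cP(\wh\bB-\tau\bDelta)-\cP(\wh\bB)\le\tau\{\cP(\bB^\ast)-\cP(\wh\bB)\}$ for $0<\tau\le1$. Dividing $J(\wh\bB-\tau\bDelta)-J(\wh\bB)\ge0$ by $\tau$ and letting $\tau\downarrow0$ gives
\[
\langle\wh\bTheta(\wh\bB-\bB^\ast),\bDelta\rangle\le\langle\bW,\bDelta\rangle+\cP(\bB^\ast)-\cP(\wh\bB).
\]
The left side equals $Q$. Indeed, $\bU=\wh\bB-\bB^\ast-\bDelta$ is supported on the positions $(0,jj)$, so $\wh\bTheta\bU=\bU$ and $\langle\bU,\bDelta\rangle=0$.

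In any norm, $\|b\|-\|b+\delta\|\le2\|\delta\|\mathbf 1\{b\ne0\}-\|\delta\|$. Apply this to each term of $\cP$, and use the Cauchy--Schwarz inequality on the $s$ non-zero entries and the $r$ non-zero groups:
\[
\cP(\bB^\ast)-\cP(\wh\bB)\le2A\|\bDelta\|_F-\lambda\|\bDelta\|_1-\lambda_gG .
\]
Since $\langle\bW,\bDelta\rangle\le\frac35\lambda\|\bDelta\|_1$, we obtain
\begin{equation}\label{eq:basic}
Q+\tfrac25\lambda\|\bDelta\|_1+\lambda_gG\le2A\|\bDelta\|_F .
\end{equation}

\noindent\textbf{Step 2: Cancellation.}
As $Q\ge0$ and $G\le\|\bDelta\|_1$, the left side of \eqref{eq:basic} is at least $\frac25(\lambda+\lambda_g)G$. As $r\le s$, the right side is at most $2(\lambda+\lambda_g)\sqrt s\,\|\bDelta\|_F$. Thus $G\le5\sqrt s\,\|\bDelta\|_F$, and
\begin{equation}\label{eq:G}
\tfrac65tG^2\le30st\|\bDelta\|_F^2\le\kappa\|\bDelta\|_F^2 .
\end{equation}
Using $|\langle\bDelta_{l\cdot},\bDelta_{m\cdot}\rangle|\le\|\bDelta_{l\cdot}\|_2\|\bDelta_{m\cdot}\|_2$, we get
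\[
Q=\langle\bTheta\bDelta,\bDelta\rangle+\sum_{l,m=1}^q(\wh\Theta_{lm}-\Theta_{lm})\langle\bDelta_{l\cdot},\bDelta_{m\cdot}\rangle
\ge2\kappa\|\bDelta\|_F^2-\tfrac65tG^2\ge\kappa\|\bDelta\|_F^2 .
\]

\noindent\textbf{Step 3: The two bounds.}
Substituting into \eqref{eq:basic},
\[
\kappa\|\bDelta\|_F^2+\tfrac25\lambda\|\bDelta\|_1\le2A\|\bDelta\|_F\le\kappa\|\bDelta\|_F^2+A^2/\kappa .
\]
The first inequality gives $\|\bDelta\|_F\le2A/\kappa$, and comparing the two ends gives $\|\bDelta\|_1\le5A^2/(2\kappa\lambda)$. For $\lambda_g=C\lambda\sqrt{s/r}$ we have $A=(1+C)\lambda\sqrt s$, which yields \eqref{eq:rates}. \eop

\subsection{Proofs of Corollaries \ref{cor:cov} and \ref{cor:r}}

For Corollary~\ref{cor:cov}, set $x_0=1$. The sum to be bounded is $\sum_{j<k}|\sum_{l=0}^qx_l\Delta_{l,jk}|$, which is at most $\|\bDelta\|_1$.

For Corollary~\ref{cor:r}, note that \eqref{eq:sparse} was used only to apply Lemma~\ref{lem} and to obtain \eqref{eq:G}. Condition \eqref{eq:sparse_r} is $5(1+1/C)^2rt\le\kappa$. It gives $t\le\kappa/5\le1/10$, so the lemma still applies. Keeping only $\lambda_gG$ on the left of \eqref{eq:basic} gives $G\le2(1+1/C)\sqrt r\,\|\bDelta\|_F$. Hence
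\[
\tfrac65tG^2\le\tfrac{24}5(1+1/C)^2rt\,\|\bDelta\|_F^2\le\kappa\|\bDelta\|_F^2,
\]
which replaces \eqref{eq:G}. The rest of the proof is unchanged. \eop

\end{document}
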